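\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Proof of the Optimal Estimation Rates for\\
High-dimensional Regression with Missing Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse linear regression remains possible when each covariate is recorded only with some
probability, at least $\rho_*$. Wang, Wang, Balakrishnan and Singh showed that the squared error
of a modified Dantzig selector then scales as $s\log p/(\rho_*n)$ if the design covariance is
known, and as $s\log p/(\rho_*^2n)$ if it is not. We give a short proof of their theorem, with the
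same dependence on every parameter. The main step writes the matrix of inverse probability
weights, diagonal included, as an average of rank-one matrices with independent factors. This
bounds all moments of the corrected covariance at once. Maurey's sampling argument then takes the
place of nets and covering numbers, and the only result we quote is the scalar Bernstein
inequality. The proof gives explicit constants and needs fewer samples. For unknown covariance,
the original requirements $\rho_*^3n\gg s\log p$ and $\rho_*^4n\gg\log p$ are replaced by
$\rho_*^2n\ge10\log p$.
\end{abstract}

\section{Introduction}

A sparse regression vector can be estimated from far fewer samples than it has coordinates. The
Dantzig selector \cite{CT,BRT} does this using only empirical second moments. It therefore adapts
readily to incomplete data: one reweights each observed product so that the moments remain
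unbiased \cite{LW,RT}.

The cost of reweighting is easy to guess. If each covariate is recorded with probability $\rho_*$,
then a given covariate appears in about $\rho_*n$ of the $n$ samples, and a given pair in about
$\rho_*^2n$. The main estimation theorem of Wang, Wang, Balakrishnan and Singh
\cite[Theorem~1]{WWBS} confirms that these are the effective sample sizes for known and unknown
design covariance, respectively. The difficulty is to retain the count $\rho_*^2n$ for linear
combinations of many correlated covariates, uniformly over the possible directions of the error.
In this paper we do so with two short averaging arguments.

\subsection{Preliminaries}

The data come from the linear model
\[
y_i=\ip{X_i}{\beta^*}+\varepsilon_i,\qquad i=1,\dots,n,
\]
where $\beta^*\in\R^p$ is sparse and $p\ge2$. All responses are available. The entry $X_{ij}$ is
available only when an indicator $R_{ij}\in\{0,1\}$ equals one. The probabilities
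$\rho_j=\mP(R_{ij}=1)$ are known, and $\rho_*=\min_j\rho_j$. We wish to estimate $\beta^*$ in
Euclidean norm.

\subsection{Related work}

Rosenbaum and Tsybakov \cite{RT} and Loh and Wainwright \cite{LW} analyzed bias-corrected versions
of the Dantzig selector and the Lasso. The squared error bound of \cite{LW} scales as
$\rho_*^{-4}$. Wang et al.\ \cite{WWBS} improved this to $\rho_*^{-2}$, and to $\rho_*^{-1}$ for
known covariance. Chandrasekher, El Alaoui and Montanari \cite{CEM} studied imputation by
conditional means, which needs more information about the law of the design. Risebrow and Berrett
\cite{RB} extended the estimator of \cite{WWBS} to unlabelled data and to fixed, possibly
blockwise, observation patterns, and proved a lower bound conjectured in \cite{WWBS}. For the
theorem in the form treated here, with weights $1/\rho_j$ and explicit dependence on all
parameters, the only earlier proof we know is the original one.

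Our concentration argument is a variant of decoupling by a random subset, a classical device for
the off-diagonal part of a quadratic form \cite{dlPG,RV}. Zhou \cite{Z} and Park, Wang and Lim
\cite{PWL} use decoupling in missing data problems. Abdalla \cite[Lemma~3]{A} gives second moment
bounds of the right order by expanding the diagonal and off-diagonal parts separately. The
identity \eqref{eq:rankone} below, which we have not seen elsewhere, covers both parts and serves
for every moment.

Maurey's sampling argument \cite{P} was applied to restricted eigenvalues by Rudelson and Zhou
\cite{RZ} and by Oliveira \cite{O}. Our Lemma~\ref{lem:maurey} is a bilinear variant of
Oliveira's transfer principle \cite[Lemma~5.1]{O}. Its hypothesis involves finitely many vectors,
so a union bound verifies it. The idea of allowing an $\ell_1$ tolerance in the curvature bound,
and controlling it by an a priori $\ell_1$ bound, comes from \cite{LW}. The deterministic analysis
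of the Dantzig selector is that of \cite{CT,BRT}.

\subsection{Outline}

Section~\ref{sec:est} defines the estimators and states the theorem.
Section~\ref{sec:disc} compares the proof with the original. Section~\ref{sec:proofs} derives the
theorem from two lemmas, which are proved in Appendices~\ref{app:tech}--\ref{app:re}.
Appendix~\ref{app:comp} deals with two side issues in the reading of the original statement.

\subsection{Notation}

We write $[p]=\{1,\dots,p\}$, and $e_1,\dots,e_p$ for the standard basis of $\R^p$. For vectors
$u,v$, the $\ell_q$ norm is $\|u\|_q$, the restriction to $J\subseteq[p]$ is $u_J$, and the
coordinatewise product is $u\circ v$. The spectral norm is $\|\cdot\|_{\rm op}$. A random variable
$Z$ is \emph{$\sigma$-sub-Gaussian} if $\E e^{\theta Z}\le e^{\theta^2\sigma^2/2}$ for all
$\theta\in\R$.

\section{Rate-optimal Estimation}\label{sec:est}

We use the estimators and the model of \cite{WWBS}.

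\subsection{The modified Dantzig selector}

Let $\widetilde X_{ij}=R_{ij}X_{ij}/\rho_j$ and $D=\mathrm{diag}(1-\rho_1,\dots,1-\rho_p)$. The
corrected moments are
\[
\widetilde\gamma=\frac1n\widetilde X^\top y,\qquad
\widetilde\Sigma=\frac1n\widetilde X^\top\widetilde X
 -D\,\mathrm{diag}\Big(\frac1n\widetilde X^\top\widetilde X\Big).
\]
With $\Sigma_0=\E X_1X_1^\top$, the estimators for known and for unknown covariance are
\begin{align}
\check\beta_n&\in\operatorname*{argmin}_{\beta\in\R^p}
 \big\{\|\beta\|_1:\|\widetilde\gamma-\Sigma_0\beta\|_\infty\le\check\lambda_n\big\},
 \label{eq:known}\\
\widehat\beta_n&\in\operatorname*{argmin}_{\beta\in\R^p}
 \big\{\|\beta\|_1:\|\widetilde\gamma-\widetilde\Sigma\beta\|_\infty\le\widetilde\lambda_n\big\}.
 \label{eq:unknown}
\end{align}

\subsection{Assumptions}

\begin{enumerate}
\item[(A1)] \emph{Noise}: The $\varepsilon_i$ are i.i.d.\ $N(0,\sigma_\varepsilon^2)$ and
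independent of $X$.
\item[(A2)] \emph{Design}: The rows $X_i$ are i.i.d., and $\ip{X_i}{u}$ is
$\sigma_x\|u\|_2$-sub-Gaussian for every $u\in\R^p$. The smallest eigenvalue $\lmin$ of $\Sigma_0$
is positive.
\item[(A3)] \emph{Missingness}: The $R_{ij}\sim\mathrm{Bernoulli}(\rho_j)$ are independent of each
other and of $(X,\varepsilon)$, and $\rho_*>0$.
\item[(A4)] \emph{Sparsity}: The support $J_0$ of $\beta^*$ has at most $s$ elements, where
$s\ge1$.
\end{enumerate}
The coordinates of a row need not be independent. A $\sigma$-sub-Gaussian variable has mean zero
and variance at most $\sigma^2$, so (A2) implies $\lmin\le\sigma_x^2$.

\subsection{Rates of convergence}

Take any $C\ge90$ and set
\begin{equation}\label{eq:tuning}
\check\lambda_n=C\big(\sigma_x^2\|\beta^*\|_2+\sigma_x\sigma_\varepsilon\big)
 \sqrt{\frac{\log p}{\rho_*n}},\qquad
\widetilde\lambda_n=C\Big(\frac{\sigma_x^2\|\beta^*\|_2}{\sqrt{\rho_*}}
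 +\sigma_x\sigma_\varepsilon\Big)\sqrt{\frac{\log p}{\rho_*n}}.
\end{equation}
Each conclusion below means that the program is feasible and that all of its solutions obey the
bound.

\begin{thm}\label{thm:main}
Let (A1)--(A4) hold, with tuning parameters \eqref{eq:tuning}.
\begin{itemize}
\item {\bf Known Covariance:} If $\rho_*n\ge5\log p$, then with probability at least $1-1/p$,
\begin{equation}\label{eq:rate1}
\|\check\beta_n-\beta^*\|_2\le4C\,\frac{\sigma_x^2}{\lmin}
\left(\|\beta^*\|_2\sqrt{\frac{s\log p}{\rho_*n}}
+\frac{\sigma_\varepsilon}{\sigma_x}\sqrt{\frac{s\log p}{\rho_*n}}\right).
\end{equation}
\item {\bf Unknown Covariance:} If $\rho_*^2n\ge10\log p$, then with probability at least $1-4/p$,
\begin{equation}\label{eq:rate2}
\|\widehat\beta_n-\beta^*\|_2\le10C\,\frac{\sigma_x^2}{\lmin}
\left(\|\beta^*\|_2\sqrt{\frac{s\log p}{\rho_*^2n}}
+\frac{\sigma_\varepsilon}{\sigma_x}\sqrt{\frac{s\log p}{\rho_*n}}\right).
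\end{equation}
\end{itemize}
\end{thm}

\noindent{\bf Remarks.}
\begin{enumerate}
\item Theorem~1 of \cite{WWBS} asserts \eqref{eq:rate1} and \eqref{eq:rate2} in $O_\mP$ form, under
the respective conditions
\begin{equation}\label{eq:old}
\frac{\log p}{\rho_*^2n}\to0\qquad\text{and}\qquad
\max\left\{\frac{\sigma_x^4s\log(\sigma_xp/\rho_*)}{\rho_*^3\lmin^2n},
 \frac{\log p}{\rho_*^4n}\right\}\to0.
\end{equation}
These imply our conditions for large $n$. Theorem~\ref{thm:main} therefore contains that result in
its high-dimensional setting $p\to\infty$, with all parameters allowed to vary with $n$. The easier
case of bounded $p$ is in Appendix~\ref{app:comp}.

\item The choice \eqref{eq:tuning} is the one used in the original proof \cite[Lemma~4]{WWBS}. The
display preceding Theorem~1 in the arXiv text omits the factor $1/\sqrt{\rho_*}$ from the first
term of $\widetilde\lambda_n$. This is a misprint: without that factor the rate
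\eqref{eq:rate2} can fail (Appendix~\ref{app:comp}).

\item Our sample size conditions involve neither $s$ nor $\sigma_x^2/\lmin$. They exclude no
informative case, because when one of them fails the zero vector already satisfies the
corresponding bound.

\item By \eqref{eq:cone} below, the $\ell_1$ errors are at most $2\sqrt s$ times the stated bounds.
\end{enumerate}

\section{Discussion}\label{sec:disc}

The proof in \cite{WWBS} has two laborious parts. The first is the concentration of
$u^\top\widetilde\Sigma v$. There the variance is found by expanding a sum over four indices and
sorting the terms by coincidences among them. Higher moments are treated separately, by
integrating the quadratic form inequality of Hsu, Kakade and Zhang \cite{HKZ}. Some care is
needed, since a summand $\ip{\widetilde X_i}{u}\ip{\widetilde X_i}{v}$ of the uncorrected matrix
can have variance of order $\rho_*^{-3}$. The order $\rho_*^{-2}$ appears only after cancellation
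with the diagonal correction. The identity \eqref{eq:rankone} builds in this cancellation. Each of
its two independent factors then contributes $\rho_*^{1-m}$ to the $m$-th moment, for every
$m\ge2$.

The second part is the restricted eigenvalue condition. It is obtained in \cite{WWBS} from a
convex hull lemma of \cite{LW}, a net of the sparse vectors, a volumetric covering bound, and a
further bound on $\widetilde\Sigma-\Sigma_0$ to control the discretization error. Here every
vector is exactly an average of multiples of vectors from one finite set. No discretization error
arises, and those four steps reduce to computing the variance of a sample mean.

We have not revisited the lower bounds or the confidence intervals of \cite{WWBS}. Our argument
also relies on the independence of the indicators within a row, so it does not cover the blockwise
patterns of \cite{RB}.

\section{Proofs}\label{sec:proofs}

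\subsection{Additional notation}

Put $\Delta=\widetilde\Sigma-\Sigma_0$ and $\sigma_y=\sigma_x\|\beta^*\|_2+\sigma_\varepsilon$, so
that each $y_i$ is $\sigma_y$-sub-Gaussian. For an integer $k\ge1$, let $V_k$ be the set of sums of
$k$ vectors from $\{\pm e_1,\dots,\pm e_p\}$, with repetition allowed. Then
$|V_k|\le(2p)^k\le p^{2k}$.

\subsection{Proof of Theorem~\ref{thm:main}}

We use one probabilistic lemma and one deterministic lemma.

\begin{lem}\label{lem:conc}
Fix $j\in[p]$, $u,v\in\R^p$ and $\tau>0$. Each of the following holds with probability at least
$1-2e^{-\tau}$:
\begin{align}
|(\widetilde\gamma-\Sigma_0\beta^*)_j|&\le8\sigma_x\sigma_y\sqrt{\tau/(\rho_*n)},
 &&\text{provided }\tau\le\rho_*n;\label{eq:conc1}\\
|u^\top\Delta v|&\le32\sigma_x^2\|u\|_2\|v\|_2\sqrt{\tau/(\rho_*^2n)},
 &&\text{provided }\tau\le\rho_*^2n.\label{eq:conc2}
\end{align}
\end{lem}

\begin{lem}\label{lem:maurey}
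Let $M\in\R^{p\times p}$ satisfy $|u^\top Mv|\le\omega\sqrt k\,\|u\|_2\|v\|_2$ for all
$u,v\in V_k$. Then
\[
|h^\top Mh|\le\omega\sqrt{k-1}\,\|h\|_2^2+\frac{\omega}{\sqrt k}\|h\|_1^2
\qquad\text{for all }h\in\R^p.
\]
\end{lem}

Let $(A,\lambda)$ stand for $(\Sigma_0,\check\lambda_n)$ or
$(\widetilde\Sigma,\widetilde\lambda_n)$. Suppose that $\beta^*$ is feasible for the corresponding
program, and let $\beta^*+h$ be a solution. Then
\[
\|\beta^*\|_1\ge\|\beta^*+h\|_1\ge\|\beta^*\|_1-\|h_{J_0}\|_1+\|h_{J_0^c}\|_1 .
\]
This gives both $\|h\|_1\le2\|h_{J_0}\|_1$ and $\|h\|_1\le2\|\beta^*\|_1$, so
\begin{equation}\label{eq:cone}
\|h\|_1\le2\sqrt s\,\min\{\|h\|_2,\|\beta^*\|_2\}.
\end{equation}
Both points are feasible, so $\|Ah\|_\infty\le2\lambda$ and $h^\top Ah\le2\lambda\|h\|_1$. Hence
\begin{equation}\label{eq:basic}
\lmin\|h\|_2^2\le h^\top\Sigma_0h\le4\sqrt s\,\lambda\|h\|_2+|h^\top(A-\Sigma_0)h|.
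\end{equation}
From now on let $t=5\log p$, and note that $2pe^{-t}\le1/p$.

\paragraph{Known covariance.}
By \eqref{eq:conc1} with $\tau=t$ and a union bound, with probability at least $1-1/p$,
\begin{equation}\label{eq:event1}
\|\widetilde\gamma-\Sigma_0\beta^*\|_\infty\le\mu:=8\sigma_x\sigma_y\sqrt{t/(\rho_*n)}.
\end{equation}
Since $\mu\le\check\lambda_n$, the vector $\beta^*$ is then feasible for \eqref{eq:known}. The last
term of \eqref{eq:basic} vanishes, so $\|h\|_2\le4\sqrt s\,\check\lambda_n/\lmin$. This is
\eqref{eq:rate1}.

\paragraph{Unknown covariance.}
Set
\[
\omega=32\sigma_x^2\sqrt{t/(\rho_*^2n)},\qquad k=\big\lceil\lmin^2/(4\omega^2)\big\rceil .
\]
From $\lmin\le\sigma_x^2$ and $t\le\rho_*^2n/2$ we get $kt\le t+\rho_*^2n/4096\le\rho_*^2n$. We may
thus apply \eqref{eq:conc2} to the $p$ pairs $(e_j,\beta^*)$ with $\tau=t$, and to all pairs from
$V_k$ with $\tau=kt$. Outside an event of probability at most $2/p+2p^{4k}e^{-kt}\le4/p$, we have
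\eqref{eq:event1} together with
\[
\|\Delta\beta^*\|_\infty\le\omega\|\beta^*\|_2,\qquad
|u^\top\Delta v|\le\omega\sqrt k\,\|u\|_2\|v\|_2\quad\text{for all }u,v\in V_k.
\]
As $C\ge40\sqrt5$, we have $\mu+\omega\|\beta^*\|_2\le\widetilde\lambda_n$, so $\beta^*$ is
feasible for \eqref{eq:unknown}. Lemma~\ref{lem:maurey} and the choice of $k$ give the first
inequality below. The second follows from \eqref{eq:cone} and
$\omega\|\beta^*\|_2\le\widetilde\lambda_n$:
\[
|h^\top\Delta h|\le\frac{\lmin}2\|h\|_2^2+\frac{2\omega^2}{\lmin}\|h\|_1^2
\le\frac{\lmin}2\|h\|_2^2+\frac{8s\widetilde\lambda_n^2}{\lmin}.
\]
Substitute this in \eqref{eq:basic} and put $z=\lmin\|h\|_2/\sqrt s$. The result is
$z^2\le8\widetilde\lambda_nz+16\widetilde\lambda_n^2$, whence
$z\le(4+4\sqrt2)\widetilde\lambda_n\le10\widetilde\lambda_n$. This is \eqref{eq:rate2}. \qed

\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

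\section{Tail inequalities}\label{app:tech}

A $\sigma$-sub-Gaussian variable $Z$ satisfies $\mP(Z^2>w)\le2e^{-w/(2\sigma^2)}$. Integrating
against $mw^{m-1}\,\mathrm dw$ gives $\E Z^{2m}\le2\,m!\,(2\sigma^2)^m$. If $Z'$ is
$\sigma'$-sub-Gaussian, and possibly dependent on $Z$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:product}
\E|ZZ'|^m\le2\,m!\,(2\sigma\sigma')^m,\qquad m=1,2,\dots
\end{equation}

\begin{lem}[Bernstein's inequality, {\cite[Theorem~2.10]{BLM}}]\label{lem:bern}
Let $T,T_1,\dots,T_n$ be i.i.d., and suppose that $\E|T|^m\le2\,m!\,K^mr^{1-m}$ for all integers
$m\ge2$, where $K\ge0$ and $r>0$. For every $\tau>0$, with probability at least $1-2e^{-\tau}$,
\[
\Big|\frac1n\sum_{i=1}^nT_i-\E T\Big|\le K\sqrt{\frac{8\tau}{rn}}+\frac{K\tau}{rn}.
\]
If $\tau\le rn$, the right side is at most $4K\sqrt{\tau/(rn)}$.
\end{lem}

This is the cited theorem applied to $\pm T_i$, with variance factor $4nK^2/r$ and scale $K/r$.

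\section{Proofs of concentration bounds}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Both quantities are centered averages of $n$ i.i.d.\ terms, so it suffices to check the moment
condition of Lemma~\ref{lem:bern} for the first sample. Write $x=X_1$ and $\xi_j=R_{1j}/\rho_j$.
Then $\E\xi_j^m=\rho_j^{1-m}$ for $m\ge1$.

The first summand of $\widetilde\gamma_j$ is $T=\xi_jx_jy_1$, with mean $(\Sigma_0\beta^*)_j$. By
independence and \eqref{eq:product},
$\E|T|^m\le2\,m!\,(2\sigma_x\sigma_y)^m\rho_*^{1-m}$. Lemma~\ref{lem:bern} with
$K=2\sigma_x\sigma_y$ and $r=\rho_*$ gives \eqref{eq:conc1}.

For \eqref{eq:conc2}, we may assume by homogeneity that $\|u\|_2=\|v\|_2=1$. Since
$\xi_j^2-(1-\rho_j)\xi_j^2=\xi_j$, the first summand of $u^\top\widetilde\Sigma v$ is
\[
T=\sum_{j,l}W_{jl}\,u_jx_j\,v_lx_l,\qquad
W_{jl}=\begin{cases}\xi_j\xi_l,&j\ne l,\\ \xi_j,&j=l.\end{cases}
\]
Every $W_{jl}$ has mean one, so $\E T=u^\top\Sigma_0v$.

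Let $S$ be a uniformly random subset of $[p]$, independent of the data, and let $\E_S$ denote the
average over $S$ alone. Define $a,b\in\R^p$ by
\[
(a_j,b_j)=\begin{cases}(2\xi_j,\ 1),&j\in S,\\ (0,\ 2\xi_j-1),&j\notin S.\end{cases}
\]
Then $\E_Sa_j=\E_Sb_j=\E_S[a_jb_j]=\xi_j$. Distinct indices join $S$ independently, so
\begin{equation}\label{eq:rankone}
W=\E_S[ab^\top],\qquad\text{and hence}\qquad
T=\E_S\big[\ip{x}{a\circ u}\ip{x}{b\circ v}\big].
\end{equation}

Now fix $S$. The vector $a$ depends only on $(\xi_j)_{j\in S}$, and $b$ only on
$(\xi_j)_{j\notin S}$. Thus $a$, $b$ and $x$ are independent. Each coordinate of $a$ or $b$ has
absolute value at most $2/\rho_*$ and second moment at most $4/\rho_*$; note that
$\E(2\xi_j-1)^2=4/\rho_j-3$. For $m\ge2$ it follows that
\[
\E\|a\circ u\|_2^m\le(2/\rho_*)^{m-2}\,\E\|a\circ u\|_2^2\le2^m\rho_*^{1-m},
\]
and likewise for $b\circ v$. Applying \eqref{eq:product} conditionally on $(a,b)$, we get
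\[
\E\big|\ip{x}{a\circ u}\ip{x}{b\circ v}\big|^m
\le2\,m!\,(2\sigma_x^2)^m\;\E\|a\circ u\|_2^m\;\E\|b\circ v\|_2^m
\le2\,m!\,(8\sigma_x^2)^m(\rho_*^2)^{1-m}.
\]
This holds for every $S$, so by \eqref{eq:rankone} and Jensen's inequality the same bound holds
for $\E|T|^m$. Lemma~\ref{lem:bern} with $K=8\sigma_x^2$ and $r=\rho_*^2$ gives \eqref{eq:conc2}.
\end{proof}

\section{Proof of the restricted eigenvalue bound}\label{app:re}

\begin{proof}[Proof of Lemma~\ref{lem:maurey}]
Let $h\ne0$. Let $Z$ equal $\|h\|_1\,\mathrm{sign}(h_j)e_j$ with probability $|h_j|/\|h\|_1$, and
let $U$ be the mean of $k$ independent copies of $Z$. Then $U$ is a multiple of an element of
$V_k$, and
\[
\E U=h,\qquad\E\|U\|_2^2=\frac{k-1}k\|h\|_2^2+\frac1k\|h\|_1^2 .
\]
If $U'$ is an independent copy of $U$, the hypothesis gives
\[
|h^\top Mh|=\big|\E[U^\top MU']\big|\le\omega\sqrt k\,(\E\|U\|_2)^2
\le\omega\sqrt k\;\E\|U\|_2^2 .
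\]
The claim follows because $(k-1)/\sqrt k\le\sqrt{k-1}$.
\end{proof}

\section{Complements to the remarks}\label{app:comp}

Neither of the following is used in the proof of Theorem~\ref{thm:main}.

\paragraph{Bounded dimension.}
Suppose that $p$ stays bounded and $\rho_*n\to\infty$. For unknown covariance suppose also that
$\sigma_x^4/(\lmin^2\rho_*^2n)\to0$. These conditions follow from \eqref{eq:old}, with the usual
convention that its logarithmic factors are bounded below by a positive constant.

Let $(A,\lambda)$ be as in Section~\ref{sec:proofs}. Lemma~\ref{lem:conc}, with $\tau$ an
arbitrarily large constant, gives $\|\widetilde\gamma-A\beta^*\|_\infty=O_\mP(\lambda)$ and
$\|A-\Sigma_0\|_{\rm op}=o_\mP(\lmin)$. With probability tending to one, $A$ is therefore
invertible, the program is feasible, and every feasible point $\beta^*+h$ satisfies
\[
\tfrac12\lmin\|h\|_2\le\|Ah\|_2
\le\sqrt p\,\big(\lambda+\|\widetilde\gamma-A\beta^*\|_\infty\big)=O_\mP(\lambda).
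\]
This gives both rates in $O_\mP$ form. A general sequence of dimensions reduces to the cases of
bounded $p$ and $p\to\infty$ by passing to subsequences.

\paragraph{The tuning parameter.}
We show that the rate \eqref{eq:rate2} can fail if $\widetilde\lambda_n\asymp\check\lambda_n$. Let
the entries of $X$ be independent uniform signs, so that $\Sigma_0=I$ and $\sigma_x=1$. Take
$\beta^*=e_1$, $s=1$, $\sigma_\varepsilon=1$, and $\rho_j=\rho_*=1/p$ for all $j$. Put
$g=\widetilde\gamma-\widetilde\Sigma\beta^*$. In the notation of Appendix~\ref{app:conc}, the first
summand of $g_j$ for $j\ge2$ is $\xi_jx_j((1-\xi_1)x_1+\varepsilon_1)$. These $p-1$ variables are
centered and uncorrelated, each with variance $\rho_*^{-2}$.

For fixed $p$ and $n\to\infty$, it follows that $\rho_*\sqrt n\,(g_2,\dots,g_p)$ converges in law
to $N(0,I_{p-1})$, while $\widetilde\Sigma\to I$ in probability. We can therefore let
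$p\to\infty$, with $n$ growing so fast that \eqref{eq:old} holds and, with probability tending to
one,
\[
\|g\|_2\ge\tfrac12\sqrt{p/(\rho_*^2n)},\qquad\|\widetilde\Sigma-I\|_{\rm op}\le\tfrac12 .
\]
If $\widetilde\lambda_n\asymp\sqrt{\log p/(\rho_*n)}$, then every feasible $\beta$ satisfies
\[
\tfrac32\|\beta-\beta^*\|_2\ge\|\widetilde\Sigma(\beta-\beta^*)\|_2
\ge\|g\|_2-\sqrt p\,\widetilde\lambda_n
\ge\big(\tfrac12-o(1)\big)\sqrt{p/(\rho_*^2n)},
\]
because $\rho_*\log p\to0$. This exceeds the rate in \eqref{eq:rate2} by a factor of order
$\sqrt{p/\log p}$.

\end{document}
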